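# CONIC INTERPOLATIONS AND COLLINEAR SCALINGS BY GRAM MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conic function is a quadratic divided by the square of an affine function. This paper gives short proofs of Davidon's three theorems about them. His criterion for interpolating values and gradients at the vertices of a simplex, by a conic function defined near that simplex, says that a Gram matrix is symmetric. For a cupped conic function whose value at the first vertex exceeds those at the others, his recursive interpolation is the Gram–Schmidt process. For a cupped conic function, and under his orthogonality condition on the updates, his collinear scaling algorithms recover the function on an $m$ dimensional affine subspace after $m$ completed iterations, because two Gram matrices are equal. The proofs use only elementary calculus and linear algebra, and none assumes a unique minimizer.

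## 1. Introduction

Quadratic approximations cannot in general match both the values and the gradients of an objective function at two points. Davidon [5] proposed conic approximations in their place and supported them with three theorems. The first decides when a conic interpolation exists, the second computes a minimizer recursively, and the third establishes finite termination for a family of optimization algorithms. Together they are the main result of [5], and all three are proved here, under their original numbers.

Homogeneous coordinates turn a conic function into a quadratic form. Working with the inner products defined by this form shortens the arguments in three ways:

1\) In [5], the two directions of Theorem 1 have separate proofs, and sufficiency rests on an identity among auxiliary quantities at three vertices. Here both directions follow from the fact that given columns can begin a symmetric matrix iff their leading square block is symmetric.

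2\) In [5], Theorem 2 uses an induction hypothesis with five parts, two auxiliary sequences of matrices, and a rank count. Here the algorithm is recognized as Gram–Schmidt orthogonalization, and the conclusions are read from the resulting orthonormal vectors.

3\) In [5], Theorem 3 is proved by passing to a modified algorithm, propagating two hereditary relations, adapting the induction of Theorem 2, and transforming back. Here the algorithm is treated as it stands. One hereditary relation suffices, and the single line (5.3) replaces the remaining induction.

The homogeneous coordinates, the identities (2.2) and (2.6), and the rank one form of the update in (5.2) are Davidon's. They are derived again below, and no result of [5] is assumed. The linear algebra also has precedents in the quadratic case. Symmetry as the condition for solving several secant equations appears in Schnabel [10]. Orthogonalization with respect to a matrix was used by Fox, Huskey and Wilkinson [6], and its connection with rank one reductions is described by Chu, Funderlic and Golub [3]. Factored variable metric updates were developed by Brodlie, Gourlay and Greenstadt [2] and by Davidon [4].

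Section 2 gives the definitions and proves four consequences of them. Sections 3, 4 and 5 each prove one theorem, and each depends only on §2.

Vectors are columns, $I$ is a unit matrix, and $A\ge0$ means that the symmetric matrix $A$ is positive semidefinite. The value and gradient of $f$ at $x_k$ are written $f_k$ and $g_k$.

## 2. Definitions and their consequences

Let $X$ be an open convex set in $\mathbb R^n$. A function $f:X\to\mathbb R$ is:

*conic* iff some affine function $p$, positive on $X$ and called a *gauge*, makes $p^2f$ a polynomial of degree at most two;

*cupped* iff it attains its minimum, has convex sublevel sets, and cannot be extended smoothly to a larger open convex set.

For a conic $f$ with gauge $p$, define $c\in\mathbb R^{n+1}$, the *lift* $\hat x$ of a point $x$, and a symmetric matrix $\Lambda$ by

$$
p(x)=c^T\begin{pmatrix}x\\1\end{pmatrix},\qquad
\hat x=\frac1{p(x)}\begin{pmatrix}x\\1\end{pmatrix},\qquad
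f(x)=\tfrac12\hat x^T\Lambda\hat x. \tag{2.1}
$$

Conversely, each symmetric $\Lambda$ defines a conic function with gauge $p$. The representation is *based at* $x_k$ when the origin has been moved to $x_k$ and $p$ has been scaled to equal $1$ there. This is the normalization of [5, (2.3)]. Write

$$
p_k=p(x_k),\qquad \langle a,b\rangle=a^T\Lambda b,\qquad Z=\{z\in\mathbb R^{n+1}:c^Tz=0\}.
$$

The following consequences will be used.

1\) *Lifts.* The map $x\mapsto\hat x$ is a bijection from $\{p>0\}$ onto the set of vectors $a$ with $c^Ta=1$ and positive last component. Since a lift is a nonzero multiple of $\binom x1$, points are affinely independent iff their lifts are linearly independent. For the same reason, a point of $\{p>0\}$ is in the affine hull of others iff its lift is in the span of their lifts. As $c^T\hat x=1$, this span may be replaced by the affine hull of those lifts.

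2\) *Gradients.* If $g$ is the gradient of $f$ at $x$, then

$$
\Lambda\hat x=\hat g+2f(x)c,\qquad\text{where}\quad
\hat g=p(x)\begin{pmatrix}g\\-g^Tx\end{pmatrix}. \tag{2.2}
$$

To prove this, differentiate $f(s/\tau)=\frac12a^T\Lambda a/(c^Ta)^2$ with respect to $a=\binom s\tau$ at $a=\hat x$. The left side gives $\hat g$ and the right side gives $\Lambda\hat x-2f(x)c$. In particular,

$$
\hat g^Tz=\langle\hat x,z\rangle\quad\text{for all }z\in Z. \tag{2.3}
$$

Direct multiplication gives, for any vector $g_i$,

$$
\hat g_i^T\hat x_j=\frac{p_i}{p_j}\,g_i^T(x_j-x_i). \tag{2.4}
$$

3\) *Cupped functions.* If $f$ is cupped, then $X=\{p>0\}$, because (2.1) extends $f$ smoothly to this open convex set. Let $f$ attain its minimum $f_*$ at $x_*$, and set $M=\Lambda-2f_*cc^T$. Then

$$
f(x)=f_*+\tfrac12\hat x^TM\hat x,\qquad M\hat x_*=0,\qquad M\ge0. \tag{2.5}
$$

The first equation is (2.1). It shows that $a^TMa$ vanishes at $\hat x_*$ and is nonnegative on the open set of positive multiples of lifts. So $\hat x_*$ is a local minimizer of this quadratic form, which gives the other two assertions. Since $Mz=\Lambda z$ for $z\in Z$, the form $\langle\cdot,\cdot\rangle$ is positive semidefinite on $Z$.

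4\) *Recovering the gauge.* Let $f$ be cupped and $\delta=f_i-f_j>0$. Set $s=x_j-x_i$, $z=\hat x_j-\hat x_i$, $\rho=\frac12\langle z,z\rangle$ and $\gamma=p_j/p_i$. Then

$$
\rho=\bigl(\delta^2-g_i^Ts\,g_j^Ts\bigr)^{1/2}
\quad\text{and}\quad
\gamma=\frac{-g_i^Ts}{\delta+\rho}. \tag{2.6}
$$

Indeed, $\rho=f_i+f_j-\langle\hat x_i,\hat x_j\rangle$. Evaluate this inner product in both orders, using (2.2) and (2.4), to get

$$
g_i^Ts/\gamma=-\delta-\rho,\qquad \gamma\,g_j^Ts=-\delta+\rho.
$$

Their product is $g_i^Ts\,g_j^Ts=\delta^2-\rho^2$, and $\rho\ge0$ because $z\in Z$. This determines $\rho$, and the first equation then determines $\gamma$.

## 3. Interpolation over a simplex

Once a gauge is chosen, (2.2) makes interpolation a linear problem for $\Lambda$.

**THEOREM 1.** *Let numbers $f_k$ and vectors $g_k\in\mathbb R^n$ be assigned to affinely independent points $x_0,\dots,x_m$ of $\mathbb R^n$. They are the values and gradients of a conic function on some open convex set containing these points iff some positive numbers $\gamma_k$ satisfy*

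$$
f_j-f_i=\frac12\Bigl(\frac{\gamma_i}{\gamma_j}g_i+\frac{\gamma_j}{\gamma_i}g_j\Bigr)^T(x_j-x_i)
\quad\text{for all }i,j. \tag{3.1}
$$

*More precisely, if $X$ contains the points and $p$ is affine and positive on $X$, then an interpolation on $X$ with gauge $p$ exists iff (3.1) holds with $\gamma_k=p_k$.*

*Proof.* Any positive $\gamma_k$ are the values at the $x_k$ of an affine $p$, for which we may take $X=\{p>0\}$. So it suffices to prove the second assertion.

Form $b_k=\hat g_k+2f_kc$ from the data. This vector determines $f_k=\frac12b_k^T\hat x_k$, and then $g_k$. By (2.2), a symmetric $\Lambda$ therefore gives an interpolation iff $\Lambda\hat x_k=b_k$ for all $k$.

Extend $\hat x_0,\dots,\hat x_m$ to a basis of $\mathbb R^{n+1}$. These equations prescribe exactly the first $m+1$ columns of the Gram matrix of $\langle\cdot,\cdot\rangle$ in that basis. The columns have a symmetric completion iff their leading square block is symmetric, since we can then reflect them in the diagonal and fill the remaining entries with zeros. By (2.4), the entries of this block are

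$$
b_i^T\hat x_j=2f_i+\frac{\gamma_i}{\gamma_j}\,g_i^T(x_j-x_i),
$$

and their symmetry in $i$ and $j$ is (3.1). □

*Comment.* The statement in [5] leaves implicit that $X$ may depend on the data. This freedom is necessary. The values and slopes of $1/(1+x)$ at $0$ and $1$ satisfy (3.1) with $\gamma_1=2\gamma_0$ but not with $\gamma_1=\gamma_0$, whereas every gauge on $X=\mathbb R$ is constant.

## 4. Recursive interpolation

The following is Algorithm 2 of [5]. It spends $O(n^2)$ operations on each vertex.

**ALGORITHM A.**

*Input:* The values and gradients of $f$ at affinely independent points $x_0,\dots,x_n$ of $X$, with $f_0>f_k$ for all $k>0$.

Start from $V_0=0$. For $k=1,\dots,n$, compute

$$
s_k=x_k-x_0,\qquad
\rho_k=\bigl((f_0-f_k)^2-g_0^Ts_k\,g_k^Ts_k\bigr)^{1/2},\qquad
\gamma_k=\frac{-g_0^Ts_k}{f_0-f_k+\rho_k},
$$

$$
z_k=\begin{pmatrix}s_k/\gamma_k\\1/\gamma_k-1\end{pmatrix},\qquad
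y_k=\begin{pmatrix}\gamma_kg_k-g_0\\-\gamma_kg_k^Ts_k\end{pmatrix},\qquad
v_k=z_k-V_{k-1}y_k.
$$

Take $V_k=V_{k-1}+v_kv_k^T/y_k^Tv_k$ if $y_k^Tv_k>0$, and $V_k=V_{k-1}$ otherwise. Return $V=V_n$.

**THEOREM 2.** *Apply Algorithm A to a cupped conic function $f$ with minimum $f_*$, and base (2.1) at $x_0$. Then*

$$
V\ge0,\qquad Vc=0,\qquad V\Lambda V=V,\qquad \Lambda V\Lambda=\Lambda-2f_*cc^T. \tag{4.1}
$$

*If $\gamma_*>0$ and $s_*\in\mathbb R^n$ satisfy*

$$
\frac1{\gamma_*}\begin{pmatrix}s_*\\1\end{pmatrix}
=\begin{pmatrix}0\\1\end{pmatrix}-V\begin{pmatrix}g_0\\0\end{pmatrix}, \tag{4.2}
$$

*then $x_0+s_*$ minimizes $f$, and*

$$
f_*=f_0+\frac{g_0^Ts_*}{2\gamma_*}
=f_0-\frac12\begin{pmatrix}g_0\\0\end{pmatrix}^TV\begin{pmatrix}g_0\\0\end{pmatrix}.
$$

*Proof.* By (2.6), $\gamma_k=p_k$, so $z_k=\hat x_k-\hat x_0$ and $y_k=\hat g_k-\hat g_0$. The $z_k$ are thus a basis of $Z$, and (2.3) gives $y_k^Tz=\langle z_k,z\rangle$ for $z\in Z$. If $V_{k-1}=\sum e_ie_i^T$, where the $e_i\in Z$ are orthonormal for $\langle\cdot,\cdot\rangle$, then

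$$
v_k=z_k-\sum_i\langle z_k,e_i\rangle e_i,\qquad
y_k^Tv_k=\langle z_k,v_k\rangle=\langle v_k,v_k\rangle .
$$

So the algorithm, which starts from the empty sum, is the Gram–Schmidt process. It normalizes $v_k$ and appends it to the $e_i$, unless $v_k$ has length zero, when it discards $v_k$. Hence $V=EE^T$, where the matrix $E$ with columns $e_i$ satisfies $E^Tc=0$ and $E^T\Lambda E=I$. This gives the first three parts of (4.1).

Since $Vc=0$, the fourth part says $MVM=M$. The two sides agree on the columns of $E$, because $VME=E$. By (2.5), both sides vanish on $\hat x_*$ and on each discarded $v_k$. All these vectors together span $Z+\mathbb R\hat x_*=\mathbb R^{n+1}$, so (4.1) holds.

By (2.2), $V\hat g_0=VM\hat x_0$. The vector in (4.2) is therefore $a=\hat x_0-VM\hat x_0$, which has $c^Ta=1$ and $Ma=0$. As $\gamma_*>0$, it is the lift of $x_0+s_*\in X$, and this point is a minimizer by (2.5). Finally, use $\hat g_0^T\hat x_0=0$ to get

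$$
-g_0^Ts_*/\gamma_*=-\hat g_0^Ta=\hat g_0^TV\hat g_0=\hat x_0^TMVM\hat x_0=2(f_0-f_*).\qquad\square
$$

*Comment.* The condition $\gamma_*>0$ is also in [5]. It is automatic when the minimizer is unique: $\hat x_*+\tau(a-\hat x_*)$ is the lift of a minimizer for small $\tau$, which forces $a=\hat x_*$. It cannot be dropped in general. For $f(\xi,\eta)=\frac12(\xi/(1-\eta)-1)^2$ on $\eta<1$, with vertices $(0,0)$, $(\frac12,-1)$ and $(\frac12,0)$, one finds $E=(1,-2,-2)^T$ and $a=(1,-2,-1)^T$.

## 5. Updating collinear scalings

The algorithms of [5, §5] update a collinear map $w\mapsto x_k+J_kw/(1+h_k^Tw)$. They differ from one another in how they choose $\lambda_k$ and $v_k$ below.

**ALGORITHM B.**

*Input:* A point $x_0\in X$, an $n\times m$ matrix $J_0$, a vector $h_0\in\mathbb R^m$, and a tolerance $\varepsilon>0$.

For $k=1,2,\dots$:

*Step 1.* Put $w_k=-J_{k-1}^Tg_{k-1}$, and stop if $\frac12\|w_k\|^2<\varepsilon$.

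*Step 2.* Choose $s_k=\lambda_kJ_{k-1}w_k$ so that $x_k=x_{k-1}+s_k\in X$ and

$$
g_{k-1}^Ts_k<0,\qquad f_k<f_{k-1},\qquad g_{k-1}^Ts_k\,g_k^Ts_k<(f_{k-1}-f_k)^2.
$$

*Step 3.* Compute

$$
\rho_k=\bigl((f_{k-1}-f_k)^2-g_{k-1}^Ts_k\,g_k^Ts_k\bigr)^{1/2},\qquad
\gamma_k=\frac{-g_{k-1}^Ts_k}{f_{k-1}-f_k+\rho_k},
$$

$$
r_k=J_{k-1}^T(\gamma_kg_k-g_{k-1})-\gamma_k(g_k^Ts_k)\,h_{k-1}.
$$

*Step 4.* Choose $v_k\in\mathbb R^m$ with $v_k^Tv_k=2\rho_k\ne v_k^Tr_k$, and compute

$$
\begin{aligned}
u_k&=(v_k-r_k)/(v_k-r_k)^Tv_k,\\
h_k&=\gamma_kh_{k-1}+(1-\gamma_k-\gamma_kh_{k-1}^Tv_k)u_k,\\
J_k&=\gamma_kJ_{k-1}+(s_k-\gamma_kJ_{k-1}v_k)u_k^T-s_kh_k^T.
\end{aligned}
$$

**THEOREM 3.** *Suppose Algorithm B completes $m$ iterations on a cupped conic function $f$, with $u_k^Tv_j=0$ for $1\le j<k\le m$. Then $x_0,\dots,x_m$ are affinely independent, and their affine hull is $Y=x_0+J_0\mathbb R^m$. With (2.1) based at $x_m$, the matrix $L=\binom{J_m}{h_m^T}$ satisfies*

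$$
L^T\Lambda L=I\quad\text{and}\quad L^Tc=0. \tag{5.1}
$$

*Let $w_{m+1}=-J_m^Tg_m$. The function $f$ attains a minimum on $X\cap Y$ iff $1+h_m^Tw_{m+1}>0$. In that case the minimizer and the minimum there are*

$$
x_m+\frac{J_mw_{m+1}}{1+h_m^Tw_{m+1}}
\qquad\text{and}\qquad
f_m-\tfrac12\|w_{m+1}\|^2 .
$$

*Proof.* Keep the representation based at $x_m$, and set

$$
z_k=\hat x_k-\hat x_{k-1}\in Z,\qquad
K_k=\frac1{p_k}\begin{pmatrix}J_k+x_kh_k^T\\h_k^T\end{pmatrix},
$$

so that $K_m=L$. By (2.6), $\gamma_k=p_k/p_{k-1}$ and $2\rho_k=\langle z_k,z_k\rangle$. Steps 3 and 4 now become

$$
r_k=K_{k-1}^T(\hat g_k-\hat g_{k-1}),\qquad
K_k=K_{k-1}(I-v_ku_k^T)+z_ku_k^T. \tag{5.2}
$$

For the first equation, multiply out to get $K_{k-1}^T\hat g_k=\gamma_k(J_{k-1}^Tg_k-h_{k-1}g_k^Ts_k)$ and $K_{k-1}^T\hat g_{k-1}=J_{k-1}^Tg_{k-1}$. For the second, write Step 4 as

$$
\begin{aligned}
J_k+s_kh_k^T&=\gamma_kJ_{k-1}(I-v_ku_k^T)+s_ku_k^T,\\
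h_k^T&=\gamma_kh_{k-1}^T(I-v_ku_k^T)+(1-\gamma_k)u_k^T,
\end{aligned}
$$

add $x_{k-1}$ times the lower line to the upper, and divide both lines by $p_k$.

The matrix $(u_k^Tv_j)$ is triangular with unit diagonal. Hence the $v_j$ are a basis of $\mathbb R^m$, and (5.2) gives $K_kv_j=z_j$ whenever $j\le k$. For $j<k$, the hypothesis says $(v_k-r_k)^Tv_j=0$, so by (5.2) and (2.3),

$$
v_k^Tv_j=r_k^Tv_j=(\hat g_k-\hat g_{k-1})^Tz_j=\langle z_k,z_j\rangle. \tag{5.3}
$$

Also $v_k^Tv_k=2\rho_k=\langle z_k,z_k\rangle$. Thus $L$ carries the basis $v_j$ to vectors $z_j\in Z$ with the same Gram matrix, and this is (5.1).

In particular $L$ is injective, so the $z_j$ are linearly independent and the $x_k$ are affinely independent. Steps 2 and 4 keep $s_k$ and the columns of $J_k$ in $J_0\mathbb R^m$. The $x_k$ therefore lie in $Y$, and they span it because $\dim Y\le m$.

By consequence 1 of §2, the lifts of the points of $X\cap Y$ are exactly the vectors $\hat x_m+Lw$ whose last component $1+h_m^Tw$ is positive. For these, (2.1), (2.3) and (5.1) give

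$$
f\Bigl(x_m+\frac{J_mw}{1+h_m^Tw}\Bigr)=f_m+g_m^TJ_mw+\tfrac12w^Tw .
$$

This strictly convex quadratic attains a minimum on the open set $\{w:1+h_m^Tw>0\}$ iff that set contains its only critical point, $w_{m+1}$. Substitute $w=w_{m+1}$ to get the minimizer and the minimum. □

## 6. Summary and conclusions

Each of the three theorems is a statement about inner products of lifted points. Given a gauge, values and gradients determine these inner products, and they come from a conic function iff the resulting matrix is symmetric. Algorithm A orthonormalizes the lifted steps. Under the hypotheses of Theorem 3, Algorithm B chooses vectors in $\mathbb R^m$ with the same inner products as the lifted steps, and its final scaling is given by the isometry between the two families. The corollaries of [5] are not needed, apart from the two formulas proved directly as (2.6).

Sorensen [11] and Ariyawansa [1] prove local superlinear convergence for related collinear scaling algorithms, a question not considered here. Gourgeon and Nocedal [7] and Lukšan [8], [9] give other algorithms which terminate on conic functions. A further derivation of Davidon's algorithms is announced in [12], of which I know only the abstract. The comparisons in §1 are made with [5], which contains the only earlier proofs of these three statements known to me.

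## REFERENCES

[1] K. A. Ariyawansa, *Deriving collinear scaling algorithms as extensions of quasi-Newton methods and the local convergence of DFP- and BFGS-related collinear scaling algorithms*, Math. Programming, 49 (1990), pp. 23–48.

[2] K. W. Brodlie, A. R. Gourlay and J. Greenstadt, *Rank-one and rank-two corrections to positive definite matrices expressed in product form*, J. Inst. Math. Appl., 11 (1973), pp. 73–82.

[3] M. T. Chu, R. E. Funderlic and G. H. Golub, *A rank-one reduction formula and its applications to matrix factorizations*, SIAM Rev., 37 (1995), pp. 512–530.

[4] W. C. Davidon, *Optimally conditioned optimization algorithms without line searches*, Math. Programming, 9 (1975), pp. 1–30.

[5] W. C. Davidon, *Conic approximations and collinear scalings for optimizers*, SIAM J. Numer. Anal., 17 (1980), pp. 268–281.

[6] L. Fox, H. D. Huskey and J. H. Wilkinson, *Notes on the solution of algebraic linear simultaneous equations*, Quart. J. Mech. Appl. Math., 1 (1948), pp. 149–173.

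[7] H. Gourgeon and J. Nocedal, *A conic algorithm for optimization*, SIAM J. Sci. Statist. Comput., 6 (1985), pp. 253–267.

[8] L. Lukšan, *Variable metric methods for a class of extended conic functions*, Kybernetika, 21 (1985), no. 2.

[9] L. Lukšan, *Conjugate gradient algorithms for conic functions*, Apl. Mat., 31 (1986), pp. 427–440.

[10] R. B. Schnabel, *Quasi-Newton methods using multiple secant equations*, Tech. Rep. CU-CS-247-83, University of Colorado, Boulder, 1983.

[11] D. C. Sorensen, *The Q-superlinear convergence of a collinear scaling algorithm for unconstrained optimization*, SIAM J. Numer. Anal., 17 (1980), pp. 84–114.

[12] *On collinear scaling algorithms that extend quasi-Newton methods*, abstract of a talk, OSTI record 35777, https://www.osti.gov/biblio/35777.
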